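# No Judge Graph Needed: Θ(ℓ) Moments Separate Additive ℓ-Point Likert Factors under Unknown Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation of LLM judges relies on a sparse graph of dependencies among the judges. We ask how much that graph is worth when quality and confounders lie on a rating scale. In our model, $h$ dependent factors take values in $\{0,\dots,\ell-1\}$ and shift the scores additively along linearly independent directions. The noise is Gaussian with an arbitrary unknown covariance. General results on Gaussian mixtures call for moments of order $2\ell^h$.

We prove that an order **below $7\ell$, and asymptotically $(4+o(1))\ell$**, determines the noise covariance for every $h$. If all combinations of levels occur, the same moments determine the loadings up to order and sign. Order $2\ell-2$ does not suffice, so linear growth is optimal. The proof reduces a commutator of differential operators modulo a prime. For fixed $\ell$ and well-conditioned models, it gives a polynomial-time estimator whose sample size grows as $\sigma^{O(\ell)}$ in the noise level $\sigma$. Growth $\sigma^{4\ell-2}$ is necessary even for conditionally independent judges.

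## 1 Introduction

LLM judges share biases, so their agreement may reflect verbosity or style instead of quality. Zhao et al. [1] address this with CARE, which models quality and confounders as latent nodes of a Markov random field (MRF). CARE first learns a sparse graph on the judges. It then splits them into three conditionally independent groups and decomposes a third-order moment tensor. For two binary latents and under a spectral-gap assumption, its sample bound grows as $\sigma^6$.

The scoring benchmarks in [1] use scales with five to eleven points, and judges trained on overlapping data need not fall into independent groups. This raises two questions. How does the cost grow with the number of levels $\ell$? How much larger is it when there is no judge graph to exploit?

We determine the order of growth for additive factors. The difficulty is that unknown correlations in the noise can imitate unknown correlations between quality and confounders. Treating the scores as an unstructured mixture resolves this only at a moment order exponential in the number of confounders.

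**Our Contributions.** In the model of Section 2, we (i) identify the noise covariance from moments of order $O(\ell)$, for any joint law of any number of factors, and the loadings as well under full support, (ii) give a polynomial-time estimator for fixed $\ell$ under conditioning assumptions, and (iii) show that both the moment order and the exponent of $\sigma$ must be linear in $\ell$. The main new ingredient is an algebraic identity of linear degree, Theorem D.1.

## 2 Separating Likert Factors without a Judge Graph

**Latent-factor MRF.** The scores of $p$ judges are

$$J=\mu+AH+\xi,\qquad H=(Q,C_1,\dots,C_{h-1})\in\{0,\dots,\ell-1\}^h,\qquad \xi\sim\mathcal N(0,\Sigma).\tag{1}$$

Here $\ell\ge2$, the matrix $A\in\mathbb R^{p\times h}$ has rank $h$, and $\xi$ is independent of $H$. All of $\mu$, $A$, $\Sigma$ and the law of $H$ are unknown. An MRF with conditionally Gaussian judges and bilinear judge–latent potentials has this form. Independent Gaussian confounders are also covered, since they only add a low-rank term to $\Sigma$.

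**From moments to commutators.** Let $f(x)=x(x-1)\cdots(x-\ell+1)$. Each factor gives a first-order differential operator $X$ such that $f(X)$ annihilates the moment generating function of $J$. A competing model gives a similar operator $Y$. The commutator $c=XY-YX$ is a number, namely an entry of $\Sigma-\Sigma'$ in suitable bases. An identity

$$U\,f(X)+V\,f(Y)=c\tag{2}$$

of degree $m$ therefore forces $c=0$ whenever the two models share their moments through order $m$.

**Why primes help.** The direct way to eliminate $Y$ is to commute $f(X)$ with $f(Y)$ repeatedly. This takes $\ell$ steps of cost $\ell$ each, so it needs about $\ell^2$ moments.

Instead, take a prime $q\ge\ell$. Modulo $q$, the polynomial $f$ divides $x^q-x$, while $X^q$ and $Y^q$ commute with everything. A single commutator then gives

$$[X^q-X,\;Y^q-Y]\equiv c\pmod q.$$

Our proof lifts this congruence to an exact identity, valid for every value of $c$.

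**Algorithm 1** (condensed; full version in Appendix C)

**Input:** $n$ score vectors. **Output:** estimates of $\Sigma$, $A$, $\mu$ and the low-order moments of $H$.

1. Estimate the cumulants of $J$ up to order $O(\ell)$.
2. Solve a semidefinite relaxation of the search for annihilating operators, and read off $\hat\Sigma$.
3. Remove the noise from the moments and find the degree-$\ell$ polynomials that vanish on the signal.
4. Diagonalize their leading forms to obtain the factors.

**Theoretical guarantees.** Appendix D proves (i) *an identity* of the form (2) with linear degree (App. D.2), (ii) *identifiability* from moments of that order (App. D.3), (iii) *a sample complexity bound* for Algorithm 1 (App. D.4), and (iv) *lower bounds* (App. D.5).

## 3 Comparison of the Bounds

### 3.1 Moment Order

**Setup.** We ask which moment order determines the loadings of every model (1) whose latent law has full support.

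**Results.** Table 1 evaluates the bounds on common rating scales. The first three columns hold for any number of confounders.

Table 1: Moment orders for recovering the loadings.

| Levels | Necessary | Sufficient, $\Sigma$ known | **Sufficient, $\Sigma$ unknown** | General mixture bound, three confounders |
|---|---|---|---|---|
| 5 | 9 | 10 | **24** | 1,250 |
| 7 | 13 | 14 | **36** | 4,802 |
| 11 | 21 | 22 | **54** | 29,282 |
| $\ell\to\infty$ | $2\ell-1$ | $2\ell$ | $(4+o(1))\ell$ | $2\ell^4$ |

### 3.2 Dependence on the Noise Level

**Setup.** We fix the dimensions, the conditioning and a small target accuracy, and let $\sigma^2=\|\Sigma\|$ grow.

**Results.** The optimal exponent of $\sigma$ in the sample size lies between $4\ell-2$ and $(8+o(1))\ell$. The lower bound holds even with known $\Sigma$ and three informative, conditionally independent groups. So the $\sigma^6$ guarantee of [1] cannot extend to additive factors with three or more levels. The upper bound uses no graph, so knowledge of $\Sigma$ can lower the exponent by a factor of at most $2+o(1)$.

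## 4 Conclusion

For additive Likert factors in Gaussian noise, the moment order needed is proportional to the length of the rating scale. This holds however many confounders there are and however the judges' errors are correlated. The exact leading constant remains open. It lies between 2 and 4.

---

Appendix A lists notation and Appendix B reviews earlier work. Appendix C specifies the estimator. Appendix D states the theorems and then proves them. Appendix E records the limitations.

# A Glossary

| Symbol | Definition |
|---|---|
| $p,\ h,\ \ell,\ n$ | Numbers of judges, factors, levels and samples |
| $Z,\ G$ | Centered signal $A(H-\mathbb EH)$ and its covariance |
| $f$ | The polynomial $x(x-1)\cdots(x-\ell+1)$ |
| $\omega_i$ | Vector that extracts the $i$th factor from the signal |
| $\mathcal U,\ \mathcal U_m$ | Algebra with relation $XY-YX=c$, and its elements of degree at most $m$ |
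| $m(\ell)$ | Degree of the identity (2) |
| $B,\ \sigma$ | Bounds on conditioning and noise |

# B Related Work

## B.1 Aggregating Dependent Judges

CARE [1] combines sparse-plus-low-rank recovery [2] with the tensor power method [3]. That method needs linearly independent component means. The means in (1) are linearly dependent as soon as $\ell^h>h+1$, so our lower bound does not contradict the guarantee in [1]. Ising models offer another treatment of dependent binary judges [4].

## B.2 Mixtures and Source Separation

Moments of order $2N$ determine a mixture of $N$ Gaussians with a common unknown covariance, and in general this order is necessary [5, 6, 7]. In (1), $N=\ell^h$. Results for generic mixtures [8] do not cover means arranged in a grid.

For independent sources, fourth cumulants handle unknown Gaussian noise when the kurtoses are nonzero [9]. In noiseless models, independence can generically be weakened to pairwise mean independence [10]. The closest work is that of Jaffe et al. [11]. They allow dependent binary factors, assume isotropic noise, and in general use time exponential in $h$.

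## B.3 Our Contribution in Context

We allow dependent factors and an unknown noise covariance at the same time, and obtain the optimal order in $\ell$. The new step is Theorem D.1.

Several tools are borrowed. The annihilating operators express Gaussian integration by parts, as in Tweedie's formula. The centrality of $q$th powers in the Weyl algebra modulo $q$ is classical, and [13, 14] use it to prove statements in characteristic zero. Turning an identity into a semidefinite program follows the sum-of-squares method [15]. The last stage of the estimator adapts van der Veen's kernel method [12] and Jennrich's diagonalization [16]. The lower bound applies the standard interlacing construction for matching moments [6].

# C Algorithm Details

Let $m=m(\ell)$ be as in Appendix D.2, and let $\kappa_j(t)$ be the $j$th cumulant of $t\cdot J$. Gaussian noise does not affect cumulants of order three or more, so as power series

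$$\Psi(t):=\exp\Big(\sum_{j\ge3}\frac{\kappa_j(t)}{j!}\Big)=e^{-t^\top Gt/2}\,\mathbb Ee^{t\cdot Z}.$$

For $z=(w,v,s)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, define

$$L_z=w\cdot\partial_t+v\cdot t+s,\qquad r(z)=\big(\partial^\alpha(f(L_z)\Psi)(0)\big)_{|\alpha|\le m-\ell}.$$

The entries of $r$ are polynomials in $z$ whose coefficients depend only on cumulants of order at most $m$. Let $\hat r$ be the version built from sample cumulants. The integer $D$ below depends only on $\ell$ and is fixed in the proof of Theorem D.5.

**Algorithm 2** (full version)

**Input:** the samples, $\ell$, $h$, and the bound $B$ of Assumption D.4.

1. **Relaxation.** Minimize $\tilde{\mathbb E}\|\hat r(z)\|^2$, to additive accuracy $1/n$, over linear functionals $\tilde{\mathbb E}$ on polynomials in $z$ of degree at most $2D$. The constraints are
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}g^2\ge0\ \ (\deg g\le D),\qquad |\tilde{\mathbb E}z^\alpha|\le(6B^3\ell^2p)^{|\alpha|},\qquad \tilde{\mathbb E}[ww^\top]\succeq \frac{I}{2pB^2}.$$

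2. **Noise.** Let $\hat G$ be the symmetric part of $\tilde{\mathbb E}[vw^\top]\,\tilde{\mathbb E}[ww^\top]^{-1}$. Let $\hat\Sigma$ be the sample covariance minus $\hat G$.

3. **Vanishing polynomials.** Let $R\in\mathbb R^{p\times h}$ hold the top $h$ eigenvectors of $\hat G$. Use $\hat G$ and the sample cumulants to estimate the moment matrix of $R^\top Z$, indexed by monomials of degree at most $\ell$. Let $\hat\Pi$ project onto its bottom $h$ eigenvectors.

4. **Directions.** Draw polynomials $g,g'$ of degree at most $\ell$ and a vector $e\in\mathbb R^h$, all with independent standard Gaussian coefficients. Let $\hat M,\hat M'$ be the Hessians of the quadratics $(e\cdot\nabla)^{\ell-2}\hat\Pi g$ and $(e\cdot\nabla)^{\ell-2}\hat\Pi g'$. Compute unit eigenvectors of $\hat M^{-1}\hat M'$.

5. **Scales.** Express $R^\top Z$ in this eigenbasis. For each coordinate, use its estimated moments to compute the monic orthogonal polynomial of degree $\ell$. The mean and variance of its roots give the offset and spacing of that factor. Map back by $R$ to obtain $\hat A$, and use the sample mean to obtain $\hat\mu$.

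# D Theory

We set up notation (D.1), state the identity (D.2), and derive identifiability (D.3) and sample complexity (D.4). The lower bounds are in D.5 and the proofs are in D.6.

## D.1 Model and Notation

Append to $A$ an orthonormal basis of $\operatorname{col}(A)^\perp$, and let $\omega_1,\dots,\omega_p$ be the rows of the inverse of the resulting square matrix. Set $H_i=0$ for $i>h$. Then $\omega_i\cdot AH=H_i$ and $f(H_i)=0$ for all $i\le p$. *Relabeling* means permuting the factors and replacing some $H_i$ by $\ell-1-H_i$, with the corresponding changes to $A$ and $\mu$.

Let $\mathcal U$ be the algebra over $\mathbb Q[c]$ generated by $X,Y$ subject to $XY-YX=c$. The monomials $X^aY^b$ form a basis over $\mathbb Q[c]$. Let $\mathcal U_m$ be the $\mathbb Q[c]$-span of those with $a+b\le m$. Powers of $c$ do not count toward the degree.

## D.2 An Identity of Linear Degree

Let $m(\ell)$ be the least $m\ge2\ell$ for which (2) holds with $U,V\in\mathcal U_{m-\ell}$.

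**Theorem D.1** (Linear degree)**.** *Let $\ell\ge2$.*

*(a) For every prime $q\ge2\ell$, we have $m(\ell)\le q+3\ell-2$. In particular, $m(\ell)<7\ell$.*

*(b) As $\ell\to\infty$, we have $m(\ell)\le(4+o(1))\ell$.*

## D.3 Identifiability

**Theorem D.2** (Recovery from moments)**.** *Suppose two models of the form (1), possibly with different numbers of factors, have the same moments through order $m(\ell)$.*

*(a) Their noise covariances are equal.*

*(b) Suppose also that the support of each latent law is a product set with at least two levels per factor. Then the models have the same set of component means, and their loading columns agree up to order and scale. Under full support, $(\mu,A)$ and $(\mu',A')$ agree up to relabeling.*

Part (b) covers, for example, a five-level quality together with binary confounders.

**Corollary D.3** (Other fixed scales)**.** *Replace $0,\dots,\ell-1$ by real levels $\lambda_1,\dots,\lambda_\ell$ common to both models. For all level vectors outside a proper algebraic subset of $\mathbb R^\ell$, Theorem D.2(a) holds at the orders given by the bounds in Theorem D.1.*

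## D.4 Sample Complexity Bound

**Assumption D.4** (Conditioning)**.** Let $B\ge2$ and $\sigma\ge1$.

(A1) The singular values of $A$ lie in $[1/B,B]$, and $\Sigma\preceq\sigma^2I$.

(A2) Every polynomial $g=\sum g_\alpha x^\alpha$ of total degree at most $\ell$, and of degree less than $\ell$ in each variable, satisfies $\mathbb Eg(H)^2\ge B^{-1}\sum g_\alpha^2$.

Condition (A2) allows strong dependence. Suppose every level of every factor has conditional probability at least $\delta$ given the other factors. Condition on the factors absent from $x^\alpha$. Each configuration of the remaining ones then has probability at least $\delta^\ell$, so

$$|g_\alpha|\le O_\ell(1)\Big(\delta^{-\ell}\,\mathbb E|g(H)|+\sum_{|\beta|>|\alpha|}|g_\beta|\Big).$$

Downward induction on $|\alpha|$ gives (A2) with $B=(2h/\delta)^{O_\ell(1)}$.

**Theorem D.5** (Polynomial-time estimation)**.** *Fix $\ell$, let $0<\varepsilon<1$, and assume (A1). If*

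$$n\ \ge\ (pB)^{O_\ell(1)}\,\frac{\sigma^{2m(\ell)}}{\varepsilon^2},$$

*then Algorithm 2 uses $\operatorname{poly}(n,p,B)$ arithmetic operations, and the following hold with probability at least $0.9$.*

*(a) Steps 1–2 give $\|\hat\Sigma-\Sigma\|\le\varepsilon$.*

*(b) Under (A2), it recovers $A$, $\mu$ and all moments of $H$ through order $2\ell$ within $\varepsilon$, up to relabeling.*

*If $\Sigma$ is known, (b) holds with $\sigma^{4\ell}$ in place of $\sigma^{2m(\ell)}$.*

The recovered quantities include $\operatorname{Cov}(J,H_i)$, which is what the best linear aggregator for factor $i$ requires.

## D.5 Lower Bounds

**Theorem D.6** (Linear growth is necessary)**.** *Let $\ell\ge2$ and $\sigma\ge1$, and let $A\in\mathbb R^{p\times h}$ have orthonormal columns. Obtain $A'$ by multiplying the first column by $1+1/(4\ell)$.*

*(a) There are full-support models with loadings $A$ and $A'$, both with $\Sigma=\sigma^2I$, whose moments agree through order $2\ell-2$. There is also such a pair with different noise covariances.*

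*(b) Any estimator that recovers the loadings of both models in the first pair within $1/(10\ell)$ in operator norm, up to relabeling and with probability $2/3$, needs $n=\Omega_\ell(\sigma^{4\ell-2})$.*

The first pair satisfies Assumption D.4 with $B=(2h)^{O_\ell(1)}$. For $p=3h$, we may stack three copies of $I_h/\sqrt3$ to form $A$. The judges then form three conditionally independent groups, each of which sees every factor.

## D.6 Proofs

### Proof of Theorem D.1

**Step 1: Reduction to one value of $c$ at a time.** For polynomials $u,v$, the Leibniz rule gives

$$v(Y)u(X)=\sum_{j\ge0}\frac{(-c)^j}{j!}\,u^{(j)}(X)\,v^{(j)}(Y).\tag{3}$$

Hence $[u(X),v(Y)]=c\,\{u,v\}$, where

$$\{u,v\}:=\sum_{j\ge1}\frac{(-c)^{j-1}}{j!}\,u^{(j)}(X)\,v^{(j)}(Y).\tag{4}$$

For $m\ge2\ell$, define the $\mathbb Q[c]$-module

$$I_m=\mathcal U_{m-\ell}\,f(X)+\mathcal U_{m-\ell}\,f(Y)+\mathcal U_{m-2\ell}\,\{f,f\}\ \subseteq\ \mathcal U_m.$$

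It satisfies $\mathcal U_jI_m\subseteq I_{m+j}$. The product rules

$$\{gf,v\}=g(X)\{f,v\}+\{g,v\}f(X),\qquad \{f,gf\}=g(Y)\{f,f\}+\{f,g\}f(Y)$$

show that

$$\{u,v\}\in I_{\deg u+\deg v}\quad\text{whenever } f \text{ divides both } u \text{ and } v.\tag{5}$$

It suffices to prove $I_m=\mathcal U_m$. In that case $1\in I_m$, and multiplying by $c$ gives (2), because $c\{f,f\}=f(X)f(Y)-f(Y)f(X)$.

Write the generators of $I_m$ as the columns of a matrix over $\mathbb Q[c]$, with rows indexed by the monomials of $\mathcal U_m$. Call an algebraic number $\gamma$ *good for $m$* if this matrix has full row rank at $c=\gamma$. If every $\gamma$ is good, the minors of full row size have no common root and generate the unit ideal of $\mathbb Q[c]$. Cramer's rule then gives $I_m=\mathcal U_m$.

**Step 2: A $q$-adic criterion.** Fix $\gamma$. Let $W$, $W_m$ and $I_m(\gamma)$ be the objects obtained from $\mathcal U$, $\mathcal U_m$ and $I_m$ by setting $c=\gamma$ and extending scalars to $\overline{\mathbb Q}$. Thus $\gamma$ is good exactly when $I_m(\gamma)=W_m$.

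Fix a prime $q$ and an extension $|\cdot|$ of the $q$-adic absolute value to $\overline{\mathbb Q}$. Put

$$\rho=\max(1,|\gamma|^{1/2}),\qquad \Big\|\sum u_{ab}X^aY^b\Big\|=\max_{a,b}|u_{ab}|\,\rho^{a+b}.$$

This norm is ultrametric. It is also submultiplicative, because $|\gamma|\le\rho^2$ and, by (3),

$$Y^bX^a=\sum_j(-\gamma)^j\,j!\binom aj\binom bj X^{a-j}Y^{b-j}.$$

Call $X^aY^b$ *reducible* if $I_m(\gamma)$ contains an element $X^aY^b+E+E'$ with

$$\|E\|<\rho^{a+b},\qquad \|E'\|\le\rho^{a+b},\qquad \deg E'<a+b.$$

**Lemma D.7.** *If $X^aY^b$ is reducible for all $a,b<\ell$, then $\gamma$ is good for $m$.*

*Proof.* Every other monomial of degree at most $m$ is reducible with $E=0$. For $b\ge\ell$ use $X^aY^{b-\ell}f(Y)$, and for $a\ge\ell$ use $X^{a-\ell}Y^bf(X)$. The norm condition holds because $f$ has integer coefficients and $\rho\ge1$.

Suppose a nonzero linear functional $\varphi$ on $W_m$ vanishes on $I_m(\gamma)$. Let $M>0$ be the maximum of $|\varphi(X^aY^b)|/\rho^{a+b}$, and choose a maximizing monomial of least degree. For its reduction,

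$$|\varphi(E)|\le M\|E\|<M\rho^{a+b}.$$

Minimality of the degree also gives $|\varphi(E')|<M\rho^{a+b}$. By the ultrametric inequality, $\varphi(X^aY^b+E+E')\ne0$. This is a contradiction. □

**Step 3: Three ranges of $|\gamma|$.**

**Lemma D.8.** *The number $\gamma$ is good for $m$ in each of the following cases.*

*(i) $q\ge\ell$, $|\gamma|\le1$, and $m\ge q+3\ell-2$.*

*(ii) $q\ge2\ell$, $|\gamma|>1$, and $m\ge4\ell-2$.*

*(iii) $q\ge\ell$, $|\gamma|>1$, $|q\gamma^{q-1}|\ne1$, and $m\ge2q+2\ell-2$.*

*Proof.* Fix $a,b<\ell$. We show that $X^aY^b$ is reducible. Let $F(x)=x(x-1)\cdots(x-q+1)$. It is a multiple of $f$, and $F\equiv x^q-x\pmod q$ by Fermat's little theorem.

*Case (i).* Here $\rho=1$. Modulo $q$ we have $F'\equiv-1$ and $F^{(j)}\equiv0$ for $j\ge2$. Each $f^{(j)}/j!$ has integer coefficients. So (4) and (5) give

$$\{F,f\}=-f'(Y)+E_0\in I_{q+\ell}(\gamma),\qquad \|E_0\|<1.$$

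The roots of $f$ are distinct modulo $q$. Lagrange interpolation therefore gives a polynomial $s$ of degree less than $\ell$, with $q$-integral coefficients, such that $s(y)f'(y)+y^b$ vanishes at every root of $f$. Write $sf'+y^b=kf$ with $\deg k\le\ell-2$. Then

$$X^as(Y)\{F,f\}+X^ak(Y)f(Y)=X^aY^b+X^as(Y)E_0.$$

The left side lies in $I_{q+3\ell-2}(\gamma)$, and the last term has norm less than $1$.

*Case (ii).* Here $\rho^2=|\gamma|>1$. Suppose first that $e:=a-b\ge0$. Put $\theta=XY/\gamma$, which has norm $1$. The relations $\theta X=X(\theta-1)$ and $\theta Y=Y(\theta+1)$ give, by induction,

$$X^jY^j=\gamma^j\prod_{i=0}^{j-1}(\theta+i),\qquad Y^jX^j=\gamma^j\prod_{i=1}^{j}(\theta-i).$$

Consequently

$$X^{e+\ell}Y^\ell=\gamma^\ell X^eu(\theta),\qquad Y^{\ell-e}X^\ell=\gamma^{\ell-e}X^ev(\theta),\qquad X^aY^b=\gamma^bX^eg(\theta),$$

where

$$u(\theta)=\prod_{i=0}^{\ell-1}(\theta+i),\qquad v(\theta)=\prod_{i=e+1}^{\ell}(\theta-i),\qquad g(\theta)=\prod_{i=0}^{b-1}(\theta+i).$$

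A root of $v$ exceeds a root of $u$ by an integer between $1$ and $2\ell-1<q$. So the resultant of $u$ and $v$ is prime to $q$. Inverting the Sylvester matrix gives $g=s_1u+s_2v$ with $q$-integral polynomials satisfying $\deg s_1<\ell-e$ and $\deg s_2<\ell$.

Since $X^es(\theta)=s(\theta+e)X^e$, we obtain $X^aY^b=U_1Y^\ell+U_2X^\ell$ with

$$U_1=\gamma^{b-\ell}s_1(\theta+e)X^{e+\ell},\qquad U_2=\gamma^{b+e-\ell}s_2(\theta+e)Y^{\ell-e}.$$

Both have degree at most $3\ell-2$ and norm at most $\rho^{a+b-\ell}$. Moreover, $f(X)-X^\ell$ and $f(Y)-Y^\ell$ have norm at most $\rho^{\ell-1}$. Thus

$$U_1f(Y)+U_2f(X)\in I_{4\ell-2}(\gamma)$$

differs from $X^aY^b$ by an element of norm less than $\rho^{a+b}$.

If $a<b$, exchange $X$ and $Y$ and replace $\gamma$ by $-\gamma$. The same argument approximates $Y^bX^a$. The difference $Y^bX^a-X^aY^b$ is an admissible $E'$.

*Case (iii).* Again $\rho^2=|\gamma|$. Let $F_j=F^{(j)}/j!$, so that

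$$\{F,F\}=\sum_{j=1}^q(-\gamma)^{j-1}\,j!\,F_j(X)F_j(Y).$$

We have $F_q=1$ and $\deg F_j\le q-j$. The polynomial $F_1+1$, and each $F_j$ with $1<j<q$, lies in $q\mathbb Z[x]$. Put

$$S=|q\gamma^{q-1}|,\qquad \tau=|q|\rho^{q-1}=(|q|S)^{1/2}.$$

The terms of the sum behave as follows.

- The term $j=1$ equals $1$ up to an error of norm at most $\max(\tau,\tau^2)$.
- Each term with $1<j<q$ has norm at most $\rho^{2j-2}|q|^2\rho^{2q-2j}=\tau^2$.
- The term $j=q$ is the scalar $q!(-\gamma)^{q-1}$, of absolute value $S$.

Since $S\ne1$, the scalar $1+q!(-\gamma)^{q-1}$ has absolute value $\max(1,S)$. This exceeds both $\tau$ and $\tau^2$. Dividing by that scalar and using (5), we find $1+E_0\in I_{2q}(\gamma)$ with $\|E_0\|<1$. Multiplying on the left by $X^aY^b$ proves reducibility. □

**Step 4: Choosing the primes.** For (a), take a prime $q\ge2\ell$ and $m=q+3\ell-2$. Cases (i) and (ii) cover every $\gamma$. Bertrand's postulate supplies such a prime below $4\ell$.

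For (b), fix $0<\delta<1$ and put $m=\lfloor(4+2\delta)\ell\rfloor$. By the prime number theorem, $[\ell,(1+\delta)\ell]$ contains $(\delta+o(1))\ell/\log\ell$ primes. Cases (i) and (iii) apply to each of them.

In particular $0$ is good, so some minor of full row size is a nonzero polynomial in $c$. The matrix has $\binom{m+2}{2}$ rows and entries of degree at most $m$. This minor therefore has degree $O(\ell^3)$.

Suppose $\gamma$ is not good. It is a root of that minor, so its degree $d$ over $\mathbb Q$ is $O(\ell^3)$. Its conjugates are not good either, because the matrix has rational coefficients.

For each prime $q$ in the interval, Lemma D.8 forces every conjugate to have absolute value $|q|^{-1/(q-1)}$. The product of the $d$ conjugates is rational, so its absolute value is an integer power of $|q|$. Hence $q-1$ divides $d$.

So $d$ has at least $(\delta+o(1))\ell/\log\ell$ divisors. But an integer of size $O(\ell^3)$ has only $\ell^{o(1)}$ divisors [17]. For large $\ell$ this is a contradiction, and every $\gamma$ is good. Since $\delta$ was arbitrary, (b) follows. □

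### Proof of Theorem D.2

Let $\psi(t)=\mathbb Ee^{t\cdot J}$ and $X_i=\omega_i\cdot(\partial_t-\Sigma t-\mu)$. For every polynomial $g$,

$$g(X_i)\psi=e^{\mu\cdot t+t^\top\Sigma t/2}\,\mathbb E\big[g(H_i)e^{t\cdot AH}\big].$$

Thus $f(X_i)\psi=0$. Likewise $f(X_j')\psi'=0$ in the second model. Direct computation gives

$$[X_i,X_j']=\gamma_{ij}:=\omega_i^\top(\Sigma-\Sigma')\,\omega_j'.$$

Substitute $(X_i,X_j',\gamma_{ij})$ for $(X,Y,c)$ in (2), apply both sides to $\psi$, and evaluate at $0$:

$$\gamma_{ij}=\big(Vf(X_j')\psi\big)(0)=\big(Vf(X_j')\psi'\big)(0)=0.$$

The middle equality holds because $Vf(X_j')$ has differential order at most $m(\ell)$. Both families $(\omega_i)$ and $(\omega_j')$ are bases, so $\Sigma=\Sigma'$.

For (b), the signals $\mu+AH$ and $\mu'+A'H'$ now share their moments through order $2\ell$. Let $S_j'$ be the support of $H_j'$. The means of the second model are exactly the common zeros of the polynomials

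$$\prod_{s\in S_j'}\big(\omega_j'\cdot(y-\mu')-s\big),\qquad j\le p.$$

Their squares have degree at most $2\ell$, so they have expectation zero under both signals. Hence every mean of the first model is a mean of the second. The converse follows by symmetry.

The convex hull of the means is a parallelepiped. Its edges are the columns of $A$, each multiplied by the range of its factor. Under full support all these ranges equal $\ell-1$ and $\mu$ is a vertex. The remaining claims follow. □

### Proof of Corollary D.3

Fix $\ell$ and one of the values of $m$ in Step 4. That proof applies to any integer levels that are distinct modulo the finitely many primes used. To define $F$, extend the levels to a complete residue system. Such level vectors are Zariski dense.

The level vectors for which the matrix of Step 1 loses row rank at some complex $c$ form a constructible set, by Chevalley's theorem. This set misses a Zariski dense set, so it lies in a proper algebraic subset.

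Outside that subset, (2) holds with complex coefficients. The proof of Theorem D.2(a) then applies, with $\lambda_1$ added to the operators $X_i$ for $i>h$ and to the operators $X_j'$ for $j>h'$. □

### Proof of Theorem D.5

Write $x\lesssim y$ for $x\le(pB)^{O_\ell(1)}y$. Put $m=m(\ell)$ and $\eta=\sigma^m/\sqrt n$. We show that all errors are $\lesssim\eta$. By the assumption on $n$, we may take $\eta$ smaller than any fixed inverse power of $pB$.

**Step 1: Cumulants.** The moments of $(J-\mathbb EJ)/\sigma$ through order $2m$ are $\lesssim1$. By Chebyshev's inequality and a union bound, with probability $0.95$ its sample moments through order $m$ all have error $\lesssim n^{-1/2}$.

Cumulants are polynomials in moments. From order two on, they are also homogeneous and translation invariant. Hence the sample cumulants of $J$ of order $j\le m$ have error $\lesssim\sigma^j/\sqrt n\le\eta$. The true cumulants of orders $3$ to $m$ are those of $Z$ and are $\lesssim1$. So the coefficients of $\hat r-r$ are $\lesssim\eta$.

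**Step 2: A feasible point.** Let $z_i=(\omega_i,G\omega_i,\mathbb EH_i)$ for $i\le p$. Then $\|z_i\|\le3B^3\ell^2p$, and

$$f(L_{z_i})\Psi=e^{-t^\top Gt/2}\,\mathbb E\big[f(H_i)e^{t\cdot Z}\big]=0.$$

Also $p^{-1}\sum_i\omega_i\omega_i^\top\succeq I/(pB^2)$. So the uniform distribution on $z_1,\dots,z_p$ is feasible, with objective $\lesssim\eta^2$. The computed functional therefore satisfies

$$\tilde{\mathbb E}\|r\|^2\le2\tilde{\mathbb E}\|\hat r\|^2+2\tilde{\mathbb E}\|\hat r-r\|^2\lesssim\eta^2.$$

Mixing this feasible distribution with weight $1/4$ of the uniform law on $[-1,1]^{2p+1}$ satisfies every inequality with margin $\gtrsim1$. The program is bounded and has polynomial size, so it can be solved to the stated accuracy in polynomial time.

**Step 3: The noise covariance.** For every $z=(w,v,s)$,

$$[L_{z_i},L_z]=\omega_i\cdot(v-Gw).$$

Substitute $X=L_{z_i}$ and $Y=L_z$ in (2), apply it to $\Psi$, and evaluate at $0$. This gives a polynomial identity in $z$:

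$$\omega_i\cdot(v-Gw)=\langle u_i(z),r(z)\rangle.$$

Here $u_i(z)$ lists the coefficients of the differential operator $V$ at $t=0$. Its entries have coefficients $\lesssim1$ and degree at most some $D_0$ that depends only on $\ell$. Take $D=\max(\ell,D_0+1)$.

Since $\tilde{\mathbb E}$ is nonnegative on squares, it obeys the Cauchy–Schwarz inequality. For each coordinate $w_j$,

$$\big|\tilde{\mathbb E}[w_j\,\omega_i\cdot(v-Gw)]\big|\le\big(\tilde{\mathbb E}\|w_ju_i\|^2\big)^{1/2}\big(\tilde{\mathbb E}\|r\|^2\big)^{1/2}\lesssim\eta.$$

Thus $\|\tilde{\mathbb E}[vw^\top]-G\,\tilde{\mathbb E}[ww^\top]\|\lesssim\eta$. The last constraint of the program gives $\|\hat G-G\|\lesssim\eta$. Since $\Sigma=\operatorname{Cov}(J)-G$, this proves (a).

**Step 4: The vanishing polynomials.** By (A2), $\operatorname{Cov}(H)\succeq I/B$. So the $h$ nonzero eigenvalues of $G$ are $\gtrsim1$, and the Davis–Kahan theorem gives $\|(I-RR^\top)A\|\lesssim\eta$. The matrix $A_0=R^\top A$ and its inverse therefore have norm $\lesssim1$. The moments of $R^\top Z$ through order $2\ell$ are estimated with error $\lesssim\eta$.

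Put $x_i(y)=(A_0^{-1}y)_i+\mathbb EH_i$. This change of variables has condition number $\lesssim1$ on polynomials of degree at most $\ell$. Each such polynomial is uniquely $\sum_i\alpha_if(x_i)+g(x)$, with $g$ as in (A2).

Hence the true moment matrix has kernel $\operatorname{span}\{f(x_i)\}$, and its other eigenvalues are $\gtrsim1$. If $\Pi$ projects onto this kernel, Davis–Kahan gives $\|\hat\Pi-\Pi\|\lesssim\eta$.

**Step 5: Directions.** For the random polynomials in the algorithm, write $\Pi g=\sum\alpha_if(x_i)$ and $\Pi g'=\sum\alpha_i'f(x_i)$. The vectors $\alpha,\alpha'$ are independent centered Gaussians, whose covariance and inverse covariance have norm $\lesssim1$. With $\Pi$ in place of $\hat\Pi$, the Hessians satisfy

$$M=\ell!\,A_0^{-\top}\operatorname{diag}\big(\alpha_i(A_0^{-1}e)_i^{\ell-2}\big)A_0^{-1},\qquad M^{-1}M'=A_0\operatorname{diag}(\alpha_i'/\alpha_i)A_0^{-1}.$$

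Gaussian tail and anticoncentration bounds show that, with probability $0.95$:

- the norms of $g$, $g'$ and $e$ are $\lesssim1$;
- all $|\alpha_i|$ and $|(A_0^{-1}e)_i|$ are $\gtrsim1$;
- the ratios $\alpha_i'/\alpha_i$ are separated by gaps $\gtrsim1$.

On this event, $A_0^{-1}\hat M^{-1}\hat M'A_0$ is within $\lesssim\eta$ of a diagonal matrix with gaps $\gtrsim1$. Its Gershgorin discs are disjoint, so its eigenvalues are real and simple. The eigenvector equations then place each unit eigenvector within $\lesssim\eta$ of a signed coordinate vector. So the algorithm finds the normalized columns of $A_0$, up to order and sign, with error $\lesssim\eta$.

**Step 6: Scales.** After relabeling, the coordinates of $R^\top Z$ in the basis of normalized columns are $s_i(H_i-\mathbb EH_i)$, where $s_i$ is the norm of the $i$th column of $A_0$. Their joint moments through order $2\ell$ are estimated with error $\lesssim\eta$.

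The monic orthogonal polynomial of degree $\ell$ for coordinate $i$ solves a Hankel system whose least eigenvalue is $\gtrsim1$, by (A2). Its coefficients are therefore found with error $\lesssim\eta$. Its roots are $s_i(a-\mathbb EH_i)$ for $0\le a<\ell$. Their mean and variance are

$$s_i\Big(\frac{\ell-1}{2}-\mathbb EH_i\Big)\qquad\text{and}\qquad s_i^2\,\frac{\ell^2-1}{12},$$

and both are polynomials in the coefficients. Since $s_i\gtrsim1$, we obtain $s_i$ and $\mathbb EH_i$ with error $\lesssim\eta$. The same bound follows for $A$, for the moments of $H$, and for $\mu=\mathbb EJ-A\,\mathbb EH$. This proves (b).

If $\Sigma$ is known, take $\hat G$ to be the sample covariance minus $\Sigma$. Steps 1 and 4–6 then apply with $\eta=\sigma^{2\ell}/\sqrt n$. □

### Proof of Theorem D.6

The two progressions $a$ and $(1+\frac1{4\ell})a+\frac12$, for $0\le a<\ell$, interlace. List their points as $t_1<\dots<t_{2\ell}$. The divided-difference weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $2\ell-2$. Normalizing the two sign classes gives laws $\nu,\nu'$ with full support on the two progressions and equal moments through order $2\ell-2$.

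Use these laws for the signal along the first column of $A$. Take the other factors independent and uniform. This gives the first pair.

For the second pair, require instead that $\nu$ and $\nu'*\mathcal N(0,\tau)$ have equal moments of orders $0,\dots,2\ell-2$, and that $\nu$ has mass one. This is a square linear system in the $2\ell$ weights. At $\tau=0$ it is invertible and has a positive solution. The same is therefore true for small $\tau>0$. Absorb the extra Gaussian into $\Sigma'$.

For (b), the first pair differs only along one coordinate, which is independent of the rest. Center $\nu$ and $\nu'$ at their common mean, so both are supported in $[-\ell,\ell]$. Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. Jensen's inequality gives $\nu'*\phi\ge e^{-\ell^2/2}\phi$. Expanding in Hermite polynomials,

$$\chi^2(\nu*\phi\,\|\,\nu'*\phi)\le e^{\ell^2/2}\sum_{j\ge2\ell-1}\frac{\big(\int x^j\,d(\nu-\nu')\big)^2}{j!\,\sigma^{2j}}\le4e^{3\ell^2/2}\,\sigma^{-(4\ell-2)}.$$

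Relabeling preserves the operator norm of the loadings, and $\|A'\|-\|A\|=1/(4\ell)$. An estimator as in (b) therefore distinguishes the two models with probability $2/3$. The laws of the $n$ samples must then be at total variation distance at least $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $n=\Omega_\ell(\sigma^{4\ell-2})$. □

# E Limitations

The upper and lower bounds differ by a factor of $2+o(1)$, and the explicit upper bound is not optimized for small $\ell$. The levels must be fixed in advance. We do not know whether a linear order suffices when they are unknown and unequally spaced.

The estimator is polynomial for fixed $\ell$, but its exponent is large and we have not run it on data. When there are many factors, it recovers their low-order moments and not their whole joint law. As in [1], deciding which recovered factor is quality requires an anchor or a further assumption.
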